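# Sparse Combinatorial Autoencoder Gradients by Double Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparsity penalty of a sparse combinatorial autoencoder (SCA) has one term for every $\kappa$-subset of the hidden neurons. The main theorem of Narayan and Abbeel rewrites this penalty and its gradient so that both can be computed without enumerating the subsets. Their argument uses a family of auxiliary polynomials, polynomial division, and the Newton–Girard identities. We give a complete proof that needs none of these. A single observation, deleting a neuron from the subsets that contain it, yields the gradient formula and a classical recurrence that produces the objective and the gradient together. The running time is linear in $\kappa$, and the algorithm remains valid when activations vanish. The accompanying sampling guarantee follows in a few lines.

## 1 Introduction

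Narayan and Abbeel [1] introduced the SCA to warm-start large sparse autoencoders. A small hidden layer $z_c$ stands in for a large layer $o_c$, whose $\binom{|z_c|}{\kappa}$ neurons are products of $\kappa$ hidden activations. The method rests on their Theorem 1, which allows $o_c$ to be regularized without being built. Their proof identifies the required sums with coefficients of a polynomial and of its quotients by linear factors, and recovers these coefficients from power sums. We know of no other published proof of the theorem.

The sums involved are elementary symmetric polynomials and their derivatives, so methods developed elsewhere could also be used. These include dynamic programming followed by reverse-mode differentiation [2], divide-and-conquer multiplication followed by a deletion pass [3], and the convolution of prefix and suffix tables [4]. Each has one procedure for the value and a further procedure for the derivatives.

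**Contributions.** We prove the theorem with one family of partial sums and one recurrence, invoking no external result. The recurrence is not new. It is the *difference algorithm* for the Rasch model [5, 6], and the diagonal case of the Faddeev–LeVerrier iteration [7]. A normalized form computes inclusion probabilities in survey sampling [8, 9]. Our contribution is the proof organized around it: the same deletion step gives the gradient formula and the algorithm, and the gradient needs no second pass over the subset sums. We also treat zero activations, where the formula of [1] is undefined. Section 4 compares the proof with the alternatives above. We begin by recalling the model.

## 2 Sparse Combinatorial Autoencoders

Let $X$ consist of $m$ training examples, counted with multiplicity, each with $|x|$ coordinates. For a differentiable activation function $g_1$ and a hidden neuron $p\in z_c$, write

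$$
z_p(x)=g_1\Big(\sum_q V_{pq}x_q+b_p\Big),\qquad z'_p(x)=g_1'\Big(\sum_q V_{pq}x_q+b_p\Big).
$$

Thus $\partial z_p(x)/\partial V_{pq}=z'_p(x)\,x_q$. Fix $1\le\kappa\le|z_c|$, and identify $o_c$ with the collection of $\kappa$-subsets of $z_c$. Given a polynomial $f(t)=\sum_{d=1}^N\alpha_dt^d$, the SCA sparsity objective is

$$
S=\frac1{|o_c|}\sum_{A\in o_c}f\Big(\frac1m\sum_{x\in X}\prod_{p\in A}z_p(x)\Big).
$$

The reconstruction and weight decay terms do not involve $o_c$, and we leave them aside. Running times count arithmetic operations and evaluations of $g_1$ and $g_1'$.

Let $X^d$ denote the set of lists $L=(L^{(1)},\dots,L^{(d)})$ of examples, with repetition allowed. We write $L_{-i}$ for $L$ with its $i$th entry removed and $Lx$ for $L$ with $x$ appended. Put

$$
r_p(L)=\prod_{i=1}^d z_p(L^{(i)}),
$$

and call $\prod_{p\in A}r_p(L)$ the *weight* of a set $A\subseteq z_c$. Empty products equal $1$. As in [1], $\varphi(L,*)$ is the total weight of all $\kappa$-subsets, and $\varphi(L,p)$ is the total weight of those containing $p$.

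## 3 SCA Parameter Learning

Summing $\varphi(L,*)$ explicitly involves $|o_c|$ terms for every list. The main theorem replaces these with $O(\kappa|z_c|)$ operations.

**Theorem 1** (Narayan and Abbeel [1]). *Let $c_d=\alpha_d/(m^d|o_c|)$. Then*

$$
S=\sum_{d=1}^Nc_d\sum_{L\in X^d}\varphi(L,*),\qquad
\frac{\partial S}{\partial V_{pq}}=\sum_{d=1}^Nc_d\sum_{L\in X^d}\frac{\partial\varphi(L,*)}{\partial V_{pq}},\tag{1}
$$

*and, whenever the denominators are nonzero,*

$$
\frac{\partial\varphi(L,*)}{\partial V_{pq}}=\varphi(L,p)\sum_{i=1}^d\frac{z'_p(L^{(i)})\,L^{(i)}_q}{z_p(L^{(i)})}.\tag{2}
$$

*Whether or not activations vanish, $S$ and its entire gradient can be computed in time*

$$
O\big(\kappa|z_c|\,T+|z_c|\,m\,|x|\big),\qquad T=m+m^2+\dots+m^N.
$$

*The implied constant is absolute, and $T\le2m^N$ for $m\ge2$.*

*Proof.* Fix a list $L$ and abbreviate $r_p=r_p(L)$. Let $e_k$ be the total weight of all $k$-subsets of $z_c$, and let $w_k(L,p)$ be the total weight of those avoiding $p$. Deleting $p$ is a bijection from the $k$-subsets containing $p$ to the $(k-1)$-subsets avoiding it. Hence, for $k\ge1$,

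$$
\text{the $k$-subsets containing $p$ have total weight }\ r_p\,w_{k-1}(L,p).\tag{3}
$$

*The formulas.* By the distributive law,

$$
\Big(\sum_{x\in X}\prod_{p\in A}z_p(x)\Big)^d=\sum_{L\in X^d}\prod_{p\in A}r_p(L).
$$

Multiplying by $c_d$ and summing over $A$ and $d$ gives (1). Among the numbers $r_j$, only $r_p$ depends on $V_{pq}$. So (3) and the product rule give

$$
\frac{\partial\varphi(L,*)}{\partial V_{pq}}=w_{\kappa-1}(L,p)\sum_{i=1}^d r_p(L_{-i})\,z'_p(L^{(i)})\,L^{(i)}_q.\tag{4}
$$

This becomes (2) on substituting $r_p(L_{-i})=r_p/z_p(L^{(i)})$ and $r_pw_{\kappa-1}(L,p)=\varphi(L,p)$.

*One list.* Summing (3) over $p$ counts each $k$-subset $k$ times. Subtracting (3) from $e_k$ leaves the subsets avoiding $p$. Starting from $w_0(L,p)=1$, we therefore have

$$
e_k=\frac1k\sum_{p\in z_c}r_p\,w_{k-1}(L,p),\qquad w_k(L,p)=e_k-r_p\,w_{k-1}(L,p).\tag{5}
$$

Each round costs $O(|z_c|)$. Running $\kappa$ rounds yields $\varphi(L,*)=e_\kappa$ and, along the way, every $w_{\kappa-1}(L,p)$.

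*All lists.* Reordering $L$ does not change $w_{\kappa-1}(L,p)$. When (4) is summed over $X^d$, each position $i$ therefore contributes as much as the last one. Grouping by the last entry gives

$$
\frac{\partial S}{\partial V_{pq}}=\sum_{x\in X}C_p(x)\,z'_p(x)\,x_q,\qquad
C_p(x)=\sum_{d=1}^Nd\,c_d\sum_{L\in X^{d-1}}r_p(L)\,w_{\kappa-1}(Lx,p).\tag{6}
$$

Generate the $T$ nonempty lists by appending one example at a time. For each new list $Lx$, form $r_p(Lx)=r_p(L)z_p(x)$ for all $p$, run (5), and add the resulting terms to $S$ and to $C_p(x)$. This costs $O(\kappa|z_c|)$ per list. Computing the activations beforehand and the first sum in (6) afterwards costs $O(|z_c|m|x|)$. Replacing $x_q$ by $1$ gives the derivatives with respect to $b_p$. $\square$

**Remark on the statement.** The copy of [1] available to us has typographical corruption in its Theorem 1. In particular, it prints the same running time for explicit summation and for the fast algorithm. Formulas (1) and (2) are its identities with the normalization, indices and derivative restored from the definition of $S$. We read its running time from the surrounding text, which describes a sum over lists, a cost per list that is linear in $|z_c|$ and polynomial in $\kappa$, and an additive term $|z_c|m|x|$. The bound above has this form, with the polynomial equal to $\kappa$.

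The number of lists is still of order $m^N$. The second theorem of [1] reduces it by sampling. For completeness we prove it too, by the same Hoeffding argument.

**Theorem 2** (after [1]). *Draw independent uniform lists $L_{j,d}\in X^d$ for $1\le j\le n$ and $1\le d\le N$, and set*

$$
Y_j=\frac1{|o_c|}\sum_{d=1}^N\alpha_d\,\varphi(L_{j,d},*),\qquad \hat S=\frac1n\sum_{j=1}^nY_j.
$$

*Let $\alpha=\max_d|\alpha_d|$, $M_1=\max_{x,q}|x_q|$ and $M=\max\{1,\max_{x,p}|z_p(x)|\}$. Let $\epsilon>0$ and $0<\delta<1$. Then $\Pr[|\hat S-S|\ge\epsilon]\le\delta$ provided that*

$$
n\ge\frac{2N^2\alpha^2M^{2\kappa N}}{\epsilon^2}\ln\frac2\delta.\tag{7}
$$

*If $|g_1'|\le K$, then for each $p,q$ we have $\Pr[|\partial\hat S/\partial V_{pq}-\partial S/\partial V_{pq}|\ge\epsilon]\le\delta$ provided that*

$$
n\ge\Big(\frac{\kappa}{|z_c|}\Big)^2\,\frac{2N^4\alpha^2K^2M_1^2M^{2\kappa N-2}}{\epsilon^2}\ln\frac2\delta.\tag{8}
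$$

*For fixed $N$, computing $\hat S$ and its gradient takes time $O(\kappa|z_c|n+|z_c|m|x|)$.*

*Proof.* Hoeffding's inequality [10] states that the average of $n$ independent random variables in $[-B,B]$ differs from its expectation by at least $\epsilon$ with probability at most $2\exp(-n\epsilon^2/(2B^2))$. By (1), both estimators are unbiased.

For a list of length $d$, the weight of a $\kappa$-subset is a product of $\kappa d$ activations. Thus $|Y_j|\le N\alpha M^{\kappa N}$, which gives (7). Only the subsets containing $p$ depend on $V_{pq}$, and they form a fraction $\kappa/|z_c|$ of $o_c$. By the product rule, each has a derivative of absolute value at most $dKM_1M^{\kappa d-1}$. Thus

$$
\Big|\frac{\partial Y_j}{\partial V_{pq}}\Big|\le\frac{\kappa}{|z_c|}\,N^2\alpha KM_1M^{\kappa N-1},
$$

which gives (8).

For the running time, apply (5) to each sampled list and use (4) to accumulate the coefficient of $z'_p(x)x_q$ for each pair $(p,x)$. Then sum over $x$ as in (6). $\square$

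Our copy of [1] attaches the two sample bounds to the opposite conclusions. The bound involving $K$ belongs to the gradient, as above. The factor $(\kappa/|z_c|)^2\le1$ in (8) does not appear in [1].

## 4 Comparisons

### 4.1 The Newton–Girard Argument

We compare with the proof sketch in [1], since its supplementary materials were not available to us. The algebraic tools named in that sketch are consequences of (5). Unrolling the second equation of (5) gives

$$
w_{k-1}(L,p)=\sum_{j=1}^{k}(-r_p)^{j-1}e_{k-j}.
$$

Up to sign, these are the coefficients obtained by dividing $\prod_j(t-r_j)$ by $t-r_p$. Substituting them into the first equation of (5) gives

$$
k\,e_k=\sum_{j=1}^k(-1)^{j-1}e_{k-j}\sum_pr_p^{\,j}.
$$

These are the Newton–Girard identities, and this is essentially a standard derivation of them (compare [11]). The proof of Theorem 1 thus stops at the first step of that derivation, which already supplies everything the algorithm needs.

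### 4.2 Other Routes to the Subset Sums

Table 1 lists what must be constructed and verified when other known methods are used for the step "One list."

| Method | Value | Additional work for the derivatives |
|---|---|---|
| Narayan and Abbeel [1] | Root polynomial, power sums, Newton–Girard | A quotient polynomial for each neuron |
| Blondel et al. [2] | Prefix table | Adjoint table, then a sum combining both tables |
| Berrada et al. [3] | Divide-and-conquer polynomial product | Deletion recurrence |
| Tomić et al. [4] | Prefix table | Suffix table, then convolution |
| Section 3 | Recurrence (5) | None |

**Table 1:** Ways to obtain $\varphi(L,*)$ and its derivatives with respect to every $r_p$.

The nearest competitor combines the prefix table of [2] with the deletion recurrence of [3], which is the second equation of (5). That argument is also short, but it needs two families of partial sums and two passes. Double counting removes the prefix sums and the pass that computes them.

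These comparisons concern proofs and exact operation counts. The subtraction in (5) can lose accuracy in floating point [3]. For nonnegative activations, the table methods [2, 4] avoid this cancellation and may be preferable in an implementation.

## 5 Conclusion

The main theorem on SCAs follows from the distributive law, the product rule, and the deletion of one neuron from a subset. The sums over subsets avoiding a neuron are both the derivatives required for training and the intermediate values of the difference algorithm. One loop of $\kappa$ rounds per list therefore delivers the objective and the gradient.
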